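\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\bn}{\mathbf n}
\newcommand{\bm}{\mathbf m}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

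\title{Observability across Interfaces for Separable Degenerate Schr\"odinger Equations:\\ Open Sets, Measurable Sets and Domain Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\im\partial_t\varphi-\Div(A\nabla\varphi)=0$ on a box with Dirichlet conditions, where $A=\diag(a_1(x_1),\dots,a_d(x_d))$. Each $a_i$ is a positive piecewise $C^2$ function, possibly with jumps, multiplied by finitely many factors $|x-s|^{\gamma}$ with $0\le\gamma<1$. Although rays split at the interfaces, we prove that the equation is observable from every nonempty open set, in every positive time and every dimension. This extends the theorem of Jaffard and Komornik. The regularity $C^2$ cannot be replaced by $C^{1,s}$ for any $s<1$.

Observability from sets of positive measure, which holds for the Laplacian on a rectangle, turns out to depend on arithmetic. Take $A=\diag(|x_1|^\alpha,|x_2|^\alpha)$ on $(\delta,1)^2$, with $\delta<0$ and $\frac25\le\alpha<1$. Then the equation is observable from every set of positive measure if and only if
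\[
|\delta|^{1-\alpha/2}\in\mathbb Q .
\]
In the irrational case, observability fails in every time from certain compact sets whose complement has arbitrarily small measure. For $0<\alpha<\frac25$ we prove the same dichotomy outside the null set where $|\delta|^{1-\alpha/2}$ is badly approximable. For every $\alpha\in(0,1)$, the observability constant of a nonempty open subset of $(0,1)^2$ stays bounded as $\delta\to0^+$. It tends to infinity as $\delta\to0^-$ if the set has positive distance from the diagonal.
\end{abstract}

\section{Introduction}\label{S1}

The subject of this paper is the internal observability of the system
\begin{equation}\label{eq}
\begin{cases}
\im\partial_t\varphi-\Div(A\nabla\varphi)=0,&\text{in }\Omega\times(0,T),\\
\varphi=0,&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi^0,&\text{in }\Omega,
\end{cases}
\end{equation}
where $\Omega=I_1\times\dots\times I_d$ is a bounded box, $\varphi^0\in L^2(\Omega)$, and
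\[
A=\diag\big(a_1(x_1),\dots,a_d(x_d)\big).
\]
The coefficients are \emph{layered} in the sense of Definition \ref{layered}, so they may jump or vanish at finitely many points. The guiding example is
\begin{equation}\label{model}
A=\diag(|x_1|^{\alpha_1},\dots,|x_d|^{\alpha_d}),\qquad \Omega=\Omega_\delta=(\delta,1)^d,\qquad \alpha_i\in(0,1),\quad \delta<1 .
\end{equation}
For a measurable set $E\subseteq\Omega$, let $\cC(E,T)\in(0,\infty]$ be the least constant such that
\[
\|\varphi^0\|_{L^2(\Omega)}^2\le \cC(E,T)\int_0^T\!\!\int_E|\varphi|^2\df x\df t\quad\text{for all }\varphi^0\in L^2(\Omega).
\]
For \eqref{model} we write $\cC_\delta(E,T)$. By the Hilbert Uniqueness Method, this constant is finite exactly when the equation is exactly controllable in $L^2(\Omega)$ by controls in $L^2(E\times(0,T))$.

Much is known for constant coefficients. Following Haraux \cite{Har}, Jaffard \cite{Jaf} and Komornik \cite{Kom} proved that $\cC(E,T)<\infty$ for every nonempty open $E$ and every $T>0$. Potentials were added in \cite{AM,BBZ}, and quantitative bounds are given in \cite{LY}. In dimension two, Burq and Zworski \cite{BZ} showed that every set of positive measure suffices. Burq and Zhu \cite{BZhu} extended this to further rough sets and conjectured it on all tori. These results rest on the lattice structure of the Fourier frequencies or on the integrability of the flat geodesic flow.

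For degenerate coefficients, Yang, Gu, Zhao and Zhou \cite{YGZZ} studied \eqref{model} with $d=2$ and $\delta=0$. They applied multipliers on $\Omega_\delta$, $\delta>0$, and let $\delta\to0^+$, a procedure they call shape design. This gave boundary observability from the two whole nondegenerate sides beyond an explicit time. (For whole sides, the Ingham inequality of \cite{Har}, applied to each tangential mode, removes the restriction on the time.) Related degenerate Schr\"odinger equations are treated in \cite{YSGZ,YSWZ}. In one dimension, Bessel functions were used by Gueye \cite{Gue} for a boundary degeneracy, and by Cannarsa, Ferretti and Martinez \cite{CFM} for the heat equation with an interior one. For discontinuous coefficients in several dimensions, the Carleman and multiplier methods of \cite{BM,EIMO} need large observation regions and sign conditions on the jumps.

The work \cite{YGZZ} suggests two questions: which sets observe the degenerate equation, and how does the answer depend on the shape parameter? Both become delicate when $\delta$ is allowed to be negative. The hyperplanes $x_i=0$ then cross the domain, and they reflect a fixed fraction of every high-frequency wave. The frequencies are in general no longer close to a finite union of lattices. We find that the theorem for open sets survives this, while the theorem for measurable sets does not. We know of no earlier Schr\"odinger equation on a bounded domain that has been shown to be observable from all open sets but not from all sets of positive measure.

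Several ingredients come from elsewhere. Describing a one-dimensional spectrum by a line on a torus is standard for quantum graphs \cite{BG}. Our compactness argument is a version of Beurling's method of weak limits of translates \cite{Beu}. The passage from smooth to rough observations through an $L^4$ bound follows \cite{Zyg,BBZ,BZ,BZhu}, and holomorphic extension in time is also used in \cite{BZhu}. It is known from \cite{AFM} that a degenerate dispersion relation permits concentration. Failure of observability for H\"older coefficients below Lipschitz regularity is due to Castro and Zuazua \cite{CZ}. Arithmetic conditions on lengths are familiar for networks of strings \cite{DZ}, where irrational ratios are the favorable ones. Two steps are new. The Artin--Rees lemma replaces the lattice structure in the proof for open sets. A construction in the geometry of numbers shows that reflection can cancel dispersion along long progressions of eigenvalues.

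Section \ref{S2} describes the spectrum for layered coefficients. Section \ref{S3} studies its dependence on $\delta$ for \eqref{model}. Section \ref{S4} proves the observability theorems and counterexamples. The one-dimensional asymptotics are proved in Section \ref{S5}.

The main results are the following.
\begin{itemize}
\item Theorem \ref{Topen}: for layered coefficients in any dimension, $\cC(E,T)<\infty$ for every nonempty open $E$ and every $T>0$. By Theorem \ref{Trough}, this fails in dimension two for a positive coefficient that is $C^{1,s}$ for all $s<1$.
\item Theorem \ref{Tdich}: the rational/irrational dichotomy for measurable sets, for \eqref{model} with $d=2$, $\alpha_1=\alpha_2=\alpha$ and $\delta<0$. It is complete for $\alpha\ge\frac25$. For $\alpha<\frac25$, badly approximable values of $|\delta|^{1-\alpha/2}$ are left open.
\item Theorem \ref{Tshape}: inner approximations of the unit cube are uniformly observable from open sets. For $d=2$ and $\alpha_1=\alpha_2$, outer approximations are not uniformly observable from sets away from the diagonal.
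\end{itemize}

\section{Preliminary}\label{S2}

\subsection{Coefficients and energy spaces}

\begin{definition}\label{layered}
A function $a$ on $I=(s_0,s_M)$ is \emph{layered} if there are nodes $s_0<\dots<s_M$ and exponents $\gamma_0,\dots,\gamma_M\in[0,1)$ such that, on each layer $(s_{e-1},s_e)$,
\[
a(x)=(x-s_{e-1})^{\gamma_{e-1}}(s_e-x)^{\gamma_e}\,b_e(x),\qquad b_e\in C^2([s_{e-1},s_e]),\quad \min b_e>0 .
\]
No matching of $b_e$ and $b_{e+1}$ is required.
\end{definition}

Since $1/a\in L^1(I)$, the Dirichlet problem $-(a\Phi')'=\lambda\Phi$ is a regular Sturm--Liouville problem, with $\Phi$ and $a\Phi'$ absolutely continuous on $\overline I$. Its eigenvalues $\lambda_n=k_n^2$, $n\in\N^*$, are positive and simple. We take $0<k_1<k_2<\cdots$, put $k_0=0$, and fix a real orthonormal basis of eigenfunctions $\Phi_n$.

Let $H_0^1(\Omega;A)$ be the closure of $C_0^\infty(\Omega)$ for the norm $(\int_\Omega|u|^2+A\nabla u\cdot\nabla\overline u)^{1/2}$, and let $\mathcal A=-\Div(A\nabla\,\cdot)$ be the self-adjoint operator with this form domain. A superscript $(i)$ refers to the coefficient $a_i$. The products $\Phi_\bn=\prod_i\Phi^{(i)}_{n_i}(x_i)$, $\bn\in(\N^*)^d$, lie in $H^1_0(\Omega;A)$ and form an orthonormal eigenbasis of $\mathcal A$. The solution of \eqref{eq} is
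\[
\varphi(t)=\sum_\bn c_\bn e^{\im\lambda_\bn t}\Phi_\bn,\qquad \lambda_\bn=|k_\bn|^2,\qquad k_\bn=(k^{(1)}_{n_1},\dots,k^{(d)}_{n_d}).
\]

\subsection{Spectrum in one dimension}

The Liouville transformation $\mathrm dy=a^{-1/2}\mathrm dx$, $\psi=a^{1/4}\Phi$, is unitary from $L^2(\mathrm dx)$ to $L^2(\mathrm dy)$. Inside each layer it gives
\begin{equation}\label{liou}
-\psi_n''+q\psi_n=k_n^2\psi_n,\qquad q=\frac{a_{xx}}4-\frac{a_x^2}{16a}.
\end{equation}
We use it in every variable and write $\psi_\bn=\prod_i\psi^{(i)}_{n_i}(y_i)$. The \emph{optical lengths} of the layers are $\ell_e=\int_{s_{e-1}}^{s_e}a^{-1/2}\df x$. Put $\ell=(\ell_1,\dots,\ell_M)$ and $L=\sum_e\ell_e$.

\begin{proposition}\label{P1d}
Let $a$ be layered. There is a real-analytic function $\Theta:\R^M\to\R$ with positive first partial derivatives, such that $\Theta(z)-\sum_ez_e$ is $\pi\Z^M$-periodic and
\begin{equation}\label{kappa}
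k_n=\kappa_n+O(1/n),\qquad\text{where }\Theta(\kappa_n\ell)=\pi n .
\end{equation}
On the layer $e$, with $y\in(0,\ell_e)$ measured from its left end,
\begin{equation}\label{wkb}
\psi_n(y)=\Image\big(\zeta_{n,e}e^{\im k_ny}\big)+O\Big(\frac1{1+n\min(y,\ell_e-y)}\Big),\qquad C^{-1}\le|\zeta_{n,e}|\le C .
\end{equation}
\end{proposition}

The proof is given in Section \ref{S5}. In particular, $k_n=\pi n/L+O(1)$ and $\lambda_n=\kappa_n^2+O(1)$.

\subsection{Limits of the translated spectrum}

\begin{definition}\label{reg}
Let $J=J_1\times\dots\times J_d$ be an open box in the Liouville variables. Consider a family of operators with layered coefficients. Assume that $\overline{J_i}$ lies inside a layer of each member, and that the potential $q_i$ on $J_i$ is the same for all members. The family is \emph{regular on $J$} if the following hold.
\begin{itemize}
\item[(H1)] There is $C$ such that, for all members and all coordinates,
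\[
C^{-1}\le k_n-k_{n-1}\le C,\qquad \|\psi_n\|_{L^2(J_i)}\ge C^{-1}\qquad(n\ge1).
\]
\item[(H2)] Take any sequence of members, with eigenvalues $\lambda^N_\bn$, and any indices $\bn^N$. Then there are a subsequence and a constant $C$ such that, for every $\bm\in\Z^d$ for which
\[
\tau_\bm=\lim_N\big(\lambda^N_{\bn^N+\bm}-\lambda^N_{\bn^N}\big)
\]
is defined and finite along this subsequence, $\tau_\bm\ge C^{-1}|\bm|^2-C$.
\end{itemize}
\end{definition}

For the Laplacian on a cube, the difference in (H2) is a linear form in $\bm$ plus a multiple of $|\bm|^2$. With interfaces it also contains an oscillating function of $\bm$, whose amplitude has order $|\bn^N|$. The next lemma controls this term.

\begin{lemma}\label{AR}
Let $p_N\to p$ in $\R^D$, and let $R_N$ be real numbers. There are $s\in\N^*$ and $C>0$ such that every real-analytic germ $F$ at $p$ with $\limsup_N|R_NF(p_N)|<\infty$ satisfies
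\[
\limsup_N|R_NF(p_N)|\le C\max_{|\beta|<s}|\partial^\beta F(p)| .
\]
\end{lemma}

\begin{proof}
The ring of real-analytic germs at $p$ is Noetherian. Let $\mathfrak m$ be its maximal ideal, so that $\mathfrak m^s$ consists of the germs whose derivatives of order less than $s$ vanish at $p$. Put $[F]=\limsup_N|R_NF(p_N)|$. The set $\mathfrak I=\{F:[F]<\infty\}$ is an ideal. The function $[\,\cdot\,]$ is a seminorm on $\mathfrak I$, and it vanishes on $\mathfrak m\mathfrak I$ because $p_N\to p$.

The Artin--Rees lemma \cite[Corollary 10.10]{AtM} gives $s\ge1$ with
\[
\mathfrak I\cap\mathfrak m^{s}=\mathfrak m\,(\mathfrak I\cap\mathfrak m^{s-1})\subseteq\mathfrak m\mathfrak I .
\]
Hence $[\,\cdot\,]$ descends to the finite-dimensional space $\mathfrak I/(\mathfrak I\cap\mathfrak m^s)$. On that space $\max_{|\beta|<s}|\partial^\beta F(p)|$ is a norm, so a multiple of it dominates $[\,\cdot\,]$.
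\end{proof}

\begin{lemma}\label{single}
A single operator with layered coefficients is regular on every open box $J$ whose closure lies inside a product of layers.
\end{lemma}

\begin{proof}
For large $n$, (H1) follows from Proposition \ref{P1d}, since $\ell\cdot\nabla\Theta$ lies between positive constants. For the remaining $n$, it holds because the eigenvalues are simple and the zeros of $\psi_n$ are isolated.

To prove (H2), first consider one coordinate. For $m\in\Z$, define $X_m(z)$ by
\[
\Theta\big(z+X_m(z)\ell\big)=\Theta(z)+\pi m .
\]
The function $X_m$ is analytic and $\pi\Z^M$-periodic, and $X_m=\pi m/L+O(1)$ uniformly. The formula
\[
\nabla X_m(z)=\frac{\nabla\Theta(z)-\nabla\Theta(z+X_m\ell)}{\ell\cdot\nabla\Theta(z+X_m\ell)}
\]
shows by induction that each derivative of $X_m$ of positive order is bounded uniformly in $m$. Also, $\kappa_{n+m}=\kappa_n+X_m(\kappa_n\ell)$.

Given $\bn^N$, set $R_N=|\bn^N|$ and $\theta_i^N=2\kappa^{(i)}_{n_i^N}/R_N$. Let $z_i^N$ be $\kappa^{(i)}_{n_i^N}\ell^{(i)}$ with its entries reduced modulo $\pi$. The points $p_N=(\theta^N,z^N)$ are bounded, so we may assume $p_N\to p$. Put
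\[
F_\bm(\theta,z)=\sum_i\theta_iX^{(i)}_{m_i}(z_i).
\]
Since $\lambda_n=\kappa_n^2+O(1)$, we have, uniformly in $N$ and $\bm$,
\[
\lambda_{\bn^N+\bm}-\lambda_{\bn^N}=R_NF_\bm(p_N)+\sum_iX^{(i)}_{m_i}(z_i^N)^2+O(1).
\]
If the left side has a finite limit $\tau_\bm$, then $R_NF_\bm(p_N)$ is bounded. The derivatives of $F_\bm$ at $p$ up to any fixed order are $O(1+|\bm|)$. Lemma \ref{AR} therefore gives $\tau_\bm\ge c|\bm|^2-C(1+|\bm|)$, with $c>0$ and $C$ independent of $\bm$. This implies (H2).
\end{proof}

\section{Shape design}\label{S3}

\subsection{Secular equations}

Let $a=|x|^\alpha$ on $(\delta,1)$, with $\alpha\in(0,1)$. We use the Liouville variable $y=\frac2{2-\alpha}\operatorname{sgn}(x)|x|^{1-\alpha/2}$ and the notation
\[
\nu=\frac{1-\alpha}{2-\alpha},\qquad r=\cos\pi\nu\in(0,1),\qquad \ell_1=\frac{2|\delta|^{1-\alpha/2}}{2-\alpha},\qquad \ell_2=\frac2{2-\alpha}.
\]
Put $\cJ_{\pm\nu}(z)=\sqrt{\pi z/2}\,J_{\pm\nu}(z)$. The odd and even solutions of $-(a\Phi')'=k^2\Phi$ become $\operatorname{sgn}(y)\cJ_\nu(k|y|)$ and $\cJ_{-\nu}(k|y|)$. The modulus and phase representation of Bessel functions \cite[\S\S10.17--10.18]{DLMF} reads
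\[
\cJ_{\pm\nu}=(\vartheta')^{-1/2}\cos\Big(\vartheta\mp\frac{\pi\nu}2-\frac\pi4\Big).
\]
Here $\vartheta'>0$, $\vartheta'(z)\asymp z^{2\nu-1}$ as $z\to0$, and $\partial_z^s(\vartheta(z)-z)=O(z^{-1-s})$ as $z\to\infty$ for each $s\ge0$. In particular,
\begin{equation}\label{theta}
\vartheta'(z)\ge c>0,\qquad z\,|\vartheta'(z)-1|\le C\qquad(z>0).
\end{equation}
In all cases, an eigenfunction with eigenvalue $k^2$ is proportional, where $y>0$, to
\begin{equation}\label{exact}
\vartheta'(ky)^{-1/2}\sin\big(\vartheta(k\ell_2)-\vartheta(ky)\big).
\end{equation}
For $\delta>0$, counting its zeros gives
\begin{equation}\label{secin}
\vartheta(k_n\ell_2)-\vartheta(k_n\ell_1)=\pi n .
\end{equation}
For $\delta<0$, the eigenvalue condition is $\cJ_\nu(k\ell_1)\cJ_{-\nu}(k\ell_2)+\cJ_{-\nu}(k\ell_1)\cJ_\nu(k\ell_2)=0$. With $\vartheta_e=\vartheta(k\ell_e)$, it becomes
\begin{equation}\label{secout}
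\sin(\vartheta_1+\vartheta_2)+r\cos(\vartheta_2-\vartheta_1)=0,\qquad\text{that is,}\qquad \vartheta_2+h(\vartheta_1)\in\pi\Z .
\end{equation}
Here $h(z)$ is a continuous argument of $e^{\im z}+\im re^{-\im z}$. Its derivative
\[
h'(z)=\frac{1-r^2}{1+r^2+2r\sin2z}
\]
is positive, periodic and nonconstant.

\subsection{Inner and outer approximation}

\begin{lemma}\label{inner}
Let $0<\delta_0<1$. The operators \eqref{model} with $0<\delta\le\delta_0$ form a regular family on every box $J$ that corresponds to a box with closure in $\Omega_{\delta_0}$.
\end{lemma}

\begin{proof}
By domain monotonicity, $k_n$ lies between its values for $\delta=0$ and $\delta=\delta_0$. So $k_n\asymp n$ uniformly. Let $D=\ell_2-\ell_1\asymp1$. The mean value theorem, \eqref{theta} and \eqref{secin} give, uniformly in $\delta$,
\begin{equation}\label{gap}
\pi m=(k_{n+m}-k_n)\Big(D+O\Big(\frac1{\min(n,n+m)}\Big)\Big).
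\end{equation}
Together with $k_n\asymp n$, this proves the gap bounds in (H1). The function \eqref{exact} is uniformly bounded. On $J_i$ its amplitude is bounded below and its phase has derivative of size $k_n\ge c$. This proves the rest of (H1).

For (H2), pass to a subsequence on which each $n_i^N$ is constant or tends to infinity. For each admissible $m$ and all large $N$, with $n=n^N_i$,
\[
\lambda_{n+m}-\lambda_n=\frac{2\pi k_n}D\,m+(k_{n+m}-k_n)^2+O(|m|),
\]
with a constant independent of $m$ and $N$. This follows from \eqref{gap} if $n\to\infty$, and from (H1) if $n$ is constant. Summing over $i$ gives a linear term $\xi^N\cdot\bm$, a term comparable to $|\bm|^2$, and $O(|\bm|)$. The vectors $\bm\in\R^d$ for which $\xi^N\cdot\bm$ is bounded form a subspace. On it, $\limsup_N|\xi^N\cdot\bm|$ is a seminorm, hence at most $C|\bm|$. This proves (H2).
\end{proof}

\begin{lemma}\label{outer}
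As $\delta\to0^-$, there are indices $n=n(\delta)$ with $k_n\to\infty$ such that, for each fixed $j\in\Z$,
\[
k_{n+j}-k_n\to\pi j/\ell_2,\qquad \lambda_{n+j}+\lambda_{n-j}-2\lambda_n\to0 .
\]
\end{lemma}

\begin{proof}
Write $\e=\ell_1$. The function $\Psi(k)=\vartheta(k\ell_2)+h(\vartheta(k\e))$ is increasing, and we choose the branch of $h$ so that $\Psi(k_n)=\pi n$. For $k\asymp\e^{-2}$,
\[
\Psi'=\ell_2+O(\e),\qquad \Psi''=\e^2h''(k\e)+O(\e^3),\qquad\Psi'''=O(\e^3).
\]
Define $k(s)$ by $\Psi(k(s))=\pi s$, and put $\Lambda(s)=k(s)^2$. In the same range, $k'=\pi/\ell_2+O(\e)$, $k''=O(\e^2)$ and $k'''=O(\e^3)$. Hence $\Lambda'''=O(\e)$ and
\[
\Lambda''=\frac{2\pi^2}{\Psi'^2}\Big(1-\frac{k\Psi''}{\Psi'}\Big)=\frac{2\pi^2}{\ell_2^2}\Big(1-\frac{k\e^2h''(k\e)}{\ell_2}\Big)+O(\e).
\]
Let $B=2\ell_2/\max h''>0$. As $k\e^2$ runs over $[B,2B]$, the number $k\e$ runs over many periods of $h''$. For small $\e$, $\Lambda''$ is negative at the maxima of $h''$ and positive at its zeros. So $\Lambda''$ has a zero in this range. Let $n$ be a nearest integer to it. Then $\Lambda''=O(\e)$ on $[n-|j|,n+|j|]$, and the lemma follows.
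\end{proof}

\subsection{Resonant progressions}

Fix $\delta<0$, and put $L=\ell_1+\ell_2$, $\sigma=\ell_2/L$ and $\varrho=2\sigma-1\in(-1,1)$. By the monotone form of \eqref{secout}, the large $k_n$ correspond one to one, with error $O(1/n)$, to the large roots of $\sin(kL)+r\cos(\varrho kL)=0$. Write $kL=\pi n+g$ with $|g|\le\pi/2$. That equation becomes
\[
\sin g=r\sin(\phi_n+\varrho g),\qquad \phi_n=2\pi\sigma n+\phi_0,\quad\phi_0=-\pi/2 .
\]
The function $G(s)=\arcsin(r\sin s)$ satisfies $|G'|\le r<1$. So
\begin{equation}\label{g}
g(\phi)=G\big(\phi+\varrho g(\phi)\big)
\end{equation}
defines a unique function $g$, which is analytic, odd and $2\pi$-periodic. For some $n_0\in\Z$ we obtain
\begin{equation}\label{mu}
L^2\lambda_{n+n_0}=\mu_n+O(1),\qquad \mu_n=\big(\pi n+g(\phi_n)\big)^2 .
\end{equation}
Recall that a number $\sigma$ is \emph{badly approximable} if $\inf_{p\in\N^*}p\dist(p\sigma,\Z)>0$. Such numbers form a null set.

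\begin{lemma}\label{prog}
Let $r\in(0,1)$ and $\phi_0\in\R$, and let $\sigma\in(0,1)$ be irrational. Assume that $r\ge\frac13$ or that $\sigma$ is not badly approximable. Then for every $K\in\N^*$ there are integers $p\ge1$ and $n\ge2Kp$ such that
\[
|\mu_{n+pj}+\mu_{n-pj}-2\mu_n|\le6\qquad(0\le j\le K).
\]
\end{lemma}

\begin{proof}
{\it Step 1. The function $H=-g''$.} The change of variable $s=\phi+\varrho g(\phi)$ is increasing and fixes $0$ and $\pi$. Differentiating \eqref{g} twice gives
\[
H(\phi)=\frac{-G''(s)}{(1-\varrho G'(s))^3}=\frac{r(1-r^2)\sin s}{\big(\sqrt{1-r^2\sin^2s}-\varrho r\cos s\big)^3}.
\]
Thus $H>0$ on $(0,\pi)$ and $H(0)=H(\pi)=0$.

We claim that $H''$ has a zero in $(0,\pi)$ if $r\ge\frac13$. Replacing $g(\phi)$ by $g(\pi-\phi)$ changes the sign of $\varrho$ in \eqref{g}, so we may assume $\varrho<0$. Put $t=\phi/(1-\varrho r)$. From $\phi=(1-\varrho r)s+\frac16\varrho r(1-r^2)s^3+O(s^5)$ we get
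\[
H=\frac{r(1-r^2)}{(1-\varrho r)^3}\Big(t+\frac{9r^2-1-\varrho r(9-r^2)}{6(1-\varrho r)}\,t^3+O(t^5)\Big).
\]
The cubic coefficient is positive, so $H''>0$ for small $\phi>0$. Since $H''\le0$ where $H$ attains its maximum on $[0,\pi]$, the claim follows.

{\it Step 2. Reduction to one inequality.} By Dirichlet's theorem, there are integers $p\to\infty$ and nonzero numbers $\e\equiv2\pi\sigma p\pmod{2\pi}$ such that $\beta=p\e$ satisfies $|\beta|\le2\pi$. If $\sigma$ is not badly approximable, choose them so that $\beta\to0$. Fix $\eta>0$ with $(2\pi K^2+2K^4)\eta<1$. Under either hypothesis, there is an open interval $U$ with $\overline U\subset(0,\pi)$ such that
\begin{equation}\label{quartic}
\beta^2|H''|\le\eta H\quad\text{on }U\text{, for all large }p .
\end{equation}
Put
\[
Q=p^2/\e^2,\qquad F(x,\phi)=\pi-xH(\phi),\qquad F_p(x,\phi)=p^2F(x,\phi)+2\beta g'(\phi).
\]
In Step 3 we find, for arbitrarily large $p$, an integer $n$ such that
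\begin{equation}\label{goal}
\phi_n\in U+2\pi\Z,\qquad |F_p(n/Q,\phi_n)|\le\eta .
\end{equation}
Granting this, $x=n/Q$ equals $\pi/H(\phi_n)+O(p^{-2})$. So $x\asymp1$ and $n/p\to\infty$. With $g_0=g(\phi_n)$ and $g_\pm=g(\phi_n\pm j\e)$, we have
\[
\begin{split}
\mu_{n+pj}+\mu_{n-pj}-2\mu_n={}&2\pi^2p^2j^2+2\pi n(g_++g_--2g_0)+2\pi pj(g_+-g_-)\\
&+(g_+^2+g_-^2-2g_0^2).
\end{split}
\]
The last bracket has modulus at most $\pi^2/2<5$. Since $n\e^2=xp^2$ and $n\e^4=x\beta^2$, Taylor's formula shows that the first three terms add up to
\[
2\pi j^2F_p(x,\phi_n)-\frac\pi6j^4x\beta^2H''(\phi_n)+O(\e^2).
\]
By \eqref{quartic} and \eqref{goal}, this has modulus less than $1$ for $j\le K$ and large $p$.

{\it Step 3. Proof of \eqref{goal}.} Consider the lattices
\[
\Gamma_p=\big\{\big(n/Q,\ 2\pi(\sigma n-m)\big):n,m\in\Z\big\}.
\]
Their covering radii tend to zero, because $Q\to\infty$ and $\sigma$ is irrational. The lattices $p^2\Gamma_p$ have covolume $2\pi\beta^2$, which is bounded.

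Let $\mathcal S=\{(\pi/H(\phi),\phi):\phi\in U\}$. On this analytic arc, $F=0$ and $\mathrm dF\ne0$. The arc contains no segment, since $1/H$ is analytic and unbounded on $(0,\pi)$. Hence its tangent directions fill a nontrivial interval, and each direction is tangent only at isolated points.

Along a subsequence, there are $P\in\mathcal S$ and $v_p\in p^2\Gamma_p\setminus\{0\}$ such that
\[
v_p\to v,\qquad v_p/|v_p|\to w,\qquad \mathrm dF(P)w\ne0,\qquad |\mathrm dF(P)v|<\eta .
\]
Indeed, suppose first that the shortest nonzero vectors of $p^2\Gamma_p$ tend to zero along a subsequence. Take them as $v_p$, and choose $P$ where their limiting direction is not tangent to $\mathcal S$. Otherwise, by Mahler's compactness theorem, a subsequence of $p^2\Gamma_p$ converges to a lattice. The directions of its vectors are dense, so one of its vectors $v\ne0$ is tangent to $\mathcal S$ at some point. Take $P\in\mathcal S$ close to that point but different from it, and take $v_p\to v$.

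Choose a closed segment through $P$ with direction $w$, contained in $\{\phi\in U\}$. Make it so short that $|\mathrm dF\,v|<\eta$ on it and $F$ has opposite signs at its ends. For large $p$, the set $(0,\phi_0)+\Gamma_p$ contains a finite progression with difference $v_p/p^2$ that stays within $o(1)$ of the segment, and whose ends tend to those of the segment. The function $F_p$ changes sign along this progression. Each of its increments equals $\mathrm dF\,v_p+O(p^{-2})$, with $\mathrm dF$ taken at an intermediate point, and so has modulus less than $\eta$. Some point of the progression therefore satisfies \eqref{goal}.
\end{proof}

\section{Observability}\label{S4}

\subsection{A criterion}

Let $\cD$ be the span of the products $\chi_1(y_1)\cdots\chi_d(y_d)$ with $\chi_i\in C_0^\infty(J_i)$. In this subsection, $u=\sum c_\bn e^{\im\lambda_\bn t}\psi_\bn$ is a finite sum and $\|\cdot\|$ is the norm of $L^2(J\times(0,T))$.

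\begin{proposition}\label{crit}
Consider a family that is regular on $J$. Let $T>0$ and $0\ne f\in L^\infty(J)$. Suppose that there are $f_l\in\cD$, $l\ge1$, with $f_l\to f$ in $L^1(J)$ and
\begin{equation}\label{approx}
\|(f-f_l)u\|\le2^{-l}\|c\|_{\ell^2}
\end{equation}
for all members and all $u$. Then $\|c\|_{\ell^2}\le C\|fu\|$, with one constant for the whole family.
\end{proposition}

\begin{proof}
Suppose not. Then there are members and sums $u^N$ with $\|c^N\|_{\ell^2}=1$ and $\e_N=\|fu^N\|\to0$. We omit $N$ from the notation for eigenvalues and eigenfunctions, and put $c^N_\bn=0$ for $\bn\notin(\N^*)^d$.

{\it Step 1. Choice of a central frequency.} Let $\|\cdot\|_*$ be the norm of $L^2(0,T;H^{-d}(\R^d))$. The points $k_\bn$ are uniformly separated, so Plancherel's theorem gives
\[
\sum_\bn\|e^{-\im k_\bn\cdot y}f_lu^N\|_*^2\le C\|f_lu^N\|^2\le C(\e_N+2^{-l})^2 .
\]
Put $w(\bm)=\prod_i(1+|m_i|)^{-2}$ and
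\[
B^N_\bn=\sum_{\bm\in\Z^d} w(\bm)|c^N_{\bn+\bm}|^2+\sum_{l\ge1}\frac{2^{-l}}{(\e_N+2^{-l})^2}\|e^{-\im k_\bn\cdot y}f_lu^N\|_*^2 .
\]
Then $\sum_\bn B^N_\bn\le C_1=C_1\sum_\bn|c^N_\bn|^2$, with $C_1$ independent of $N$. Hence there is an index $\bn=\bn^N$ with $c^N_\bn\ne0$ and $B^N_\bn\le C_1|c^N_\bn|^2$. For this index, set
\[
b^N_\bm=\frac{c^N_{\bn+\bm}}{c^N_\bn},\qquad \tau^N_\bm=\lambda_{\bn+\bm}-\lambda_\bn,\qquad v^N_\bm=e^{-\im k_\bn\cdot y}\psi_{\bn+\bm},\qquad U^N=\sum_\bm b^N_\bm e^{\im\tau^N_\bm t}v^N_\bm .
\]
Since $U^N=e^{-\im\lambda_\bn t-\im k_\bn\cdot y}u^N/c_\bn^N$, we have
\begin{equation}\label{center}
b^N_0=1,\qquad\sum_\bm w(\bm)|b^N_\bm|^2\le C_1,\qquad\limsup_N\|f_lU^N\|_*^2\le C_12^{-l}.
\end{equation}

{\it Step 2. Uniform decay.} For each $\chi\in\cD$ we claim that
\begin{equation}\label{decay}
\Big|\int_Jv^N_\bm\chi\df y\Big|\le C_\chi w(\bm).
\end{equation}
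It suffices to treat one variable. Put $\mathcal I(\chi)=\int\psi_{n+m}\chi e^{-\im k_ny}\df y$. Integration by parts in \eqref{liou} gives
\[
(k_{n+m}^2-k_n^2)\,\mathcal I(\chi)=\mathcal I(q\chi-\chi'')+2\im k_n\,\mathcal I(\chi').
\]
By (H1), $|k_{n+m}^2-k_n^2|\ge c\max(m^2,k_n|m|)$. Thus $|\mathcal I(\chi)|\le C_\chi m^{-2}+C|m|^{-1}|\mathcal I(\chi')|$ for $m\neq0$. Applying this also to $\chi'$ proves \eqref{decay}.

By \eqref{center}, \eqref{decay} and the Cauchy--Schwarz inequality, the tails of $\sum_\bm|b^N_\bm\int v^N_\bm\chi|$ are small uniformly in $N$.

{\it Step 3. The limit modes.} Pass to a subsequence on which each $n^N_i$ is constant or tends to infinity. We consider only those $\bm$ for which $\bn^N+\bm\in(\N^*)^d$ for large $N$. By a diagonal argument, we may assume that $b^N_\bm\to b_\bm$, that $\tau^N_\bm\to\tau_\bm\in[-\infty,\infty]$, and that each one-dimensional factor of $v^N_\bm$ converges weakly in $L^2(J_i)$. Let $v_\bm=\prod_iv^{(i)}_{m_i}$ be the limit.

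For large $k$, variation of constants shows that a real solution of \eqref{liou} on $J_i$ has the form $\Image(\zeta e^{\im ky})+O(|\zeta|/k)$. For bounded $k$, the solutions with $L^2(J_i)$ norm at most one form a compact subset of $C^2(\overline{J_i})$. So the $v_\bm$ are uniformly bounded, and (H1) leaves two cases.
\begin{itemize}
\item If $n_i^N\to\infty$, then $v^{(i)}_m=\zeta_me^{\im\xi_my}$, with $\zeta_m\ne0$ and distinct real $\xi_m$.
\item If $n_i^N$ is constant, then $v^{(i)}_m=e^{-\im ky}\widetilde\psi_m$. The $\widetilde\psi_m$ are nonzero solutions of $-\psi''+q_i\psi=\widetilde\lambda_m\psi$, with distinct $\widetilde\lambda_m$.
\end{itemize}
In both cases the $v^{(i)}_m$ are linearly independent on every subset of $J_i$ of positive measure. In the first case this follows from analyticity. In the second, recall that the second derivative of a $C^2$ function vanishes almost everywhere on its zero set. So if a finite sum $\sum d_m\widetilde\psi_m$ vanishes on a set, then every $\sum\widetilde\lambda_m^sd_m\widetilde\psi_m$, $s\in\N$, vanishes almost everywhere on that set. By Vandermonde's determinant, so does each $d_m\widetilde\psi_m$. As the zeros of $\widetilde\psi_m$ are isolated, $d_m=0$.

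By Fubini's theorem and induction on $d$, the $v_\bm$ are linearly independent on every subset of $J$ of positive measure.

{\it Step 4. Uniqueness.} Let $S=\{\bm:\tau_\bm\in\R\}$, which contains $0$. By (H2),
\begin{equation}\label{parab}
\tau_\bm\ge C^{-1}|\bm|^2-C\qquad(\bm\in S).
\end{equation}
Take $\chi\in\cD$ and $\eta\in C_0^\infty(0,T)$, and put $\widehat\eta(\tau)=\int\eta(t)e^{\im\tau t}\df t$. By Step 2 applied to $f_l\chi$, we may pass to the limit term by term in $\iint U^Nf_l\chi\eta$. The terms with $\bm\notin S$ tend to zero. Thus \eqref{center} gives
\[
\Big|\sum_{\bm\in S}b_\bm\widehat\eta(\tau_\bm)\int_Jv_\bm f_l\chi\df y\Big|\le C_{\chi,\eta}2^{-l/2}.
\]
The $b_\bm$ grow at most polynomially, so $\sum_S|b_\bm\widehat\eta(\tau_\bm)|<\infty$ by \eqref{parab}. Letting $l\to\infty$, we find that the distribution
\[
\sum_{\bm\in S}b_\bm\Big(\int_Jv_\bm f\chi\df y\Big)e^{\im\tau_\bm t}
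\]
vanishes on $(0,T)$.

Convolve it with a smooth function of small support and integral one. The result is an absolutely convergent series that vanishes on an interval. Its frequencies are bounded below, so it extends holomorphically to the upper half-plane and continuously to the real axis. By the reflection principle it vanishes identically. Taking its mean value over $\R$ gives
\[
\int_J\Big(\sum_{\tau_\bm=0}b_\bm v_\bm\Big)f\chi\df y=0\qquad\text{for all }\chi\in\cD .
\]
The sum is finite by \eqref{parab}, and it vanishes almost everywhere on $\{f\ne0\}$. Since $b_0=1$, this contradicts Step 3.
\end{proof}

\subsection{Observability from open sets}

\begin{theorem}\label{Topen}
Let $d\ge1$, and let $a_1,\dots,a_d$ be layered. Then $\cC(E,T)<\infty$ for every nonempty open set $E\subseteq\Omega$ and every $T>0$.
\end{theorem}

\begin{proof}
In the Liouville variables, choose a box $J\subseteq E$ whose closure lies inside a product of layers. Apply Lemma \ref{single} and Proposition \ref{crit}, with $f_l=f\in\cD\setminus\{0\}$. The inequality extends from finite sums to all data by density.
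\end{proof}

\subsection{Observability from measurable sets}

\begin{theorem}\label{Tmeas}
Let $d=2$, and let $a_1,a_2$ be layered. Assume that, for each $i$, the optical lengths of the layers of $a_i$ have rational ratios. Then $\cC(E,T)<\infty$ for every $E\subseteq\Omega$ of positive measure and every $T>0$. In particular, this holds for \eqref{model} with $d=2$ and $0\le\delta<1$.
\end{theorem}

\begin{proof}
Choose a box $J$ with closure inside a product of layers and with $|E\cap J|>0$. It suffices to prove
\begin{equation}\label{L4}
\|u\|_{L^4(J;L^2(0,T))}\le C\|c\|_{\ell^2}.
\end{equation}
Indeed, $\cD$ is dense in $L^4(J)$, so H\"older's inequality then gives \eqref{approx} for $f=\mathbf 1_{E\cap J}$.

For $j\in\N$, let $W_j=\{\bn:j\le\lambda_\bn<j+1\}$. Using Zygmund's argument \cite{Zyg,BBZ}, we first show that
\begin{equation}\label{window}
\Big\|\sum_{\bn\in W_j}c_\bn\psi_\bn\Big\|_{L^4(J)}\le C\|c\|_{\ell^2(W_j)} .
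\end{equation}
On $J_i$ we have $\psi_n=\Image(\zeta_ne^{\im\kappa_ny})+O(1/n)$. Each value of $n_1$, and each value of $n_2$, occurs a bounded number of times in $W_j$. So the errors contribute at most $C\sum_{W_j}|c_\bn|(n_1^{-1}+n_2^{-1})\le C\|c\|_{\ell^2(W_j)}$.

By hypothesis there is $P_i>0$ such that all entries of $P_i\ell^{(i)}$ lie in $\pi\Z$. By \eqref{kappa}, the $\kappa^{(i)}_n$ lie in finitely many cosets of $P_i\Z$. The main terms thus form a bounded number of sums $V=\sum d_\xi e^{\im\xi\cdot y}$. In each of them, $\|d\|_{\ell^2}\le C\|c\|_{\ell^2(W_j)}$, the frequencies lie in one coset of $\Gamma=P_1\Z\times P_2\Z$, and $|\xi|^2=j+O(1)$.

Fix $\eta\in\Gamma\setminus\{0\}$. If two such frequencies differ by $\eta$, their midpoint $z$ satisfies $z\cdot\eta=O(1)$ and $|z|^2=j-|\eta|^2/4+O(1)$. So the component of $z$ along $\eta$ is bounded, and the square of its other component is fixed up to $O(1)$. The number of such pairs is therefore bounded. Parseval's identity for the periodic function $|V|^2$ gives $\|V\|_{L^4(J)}\le C\|d\|_{\ell^2}$. This proves \eqref{window}.

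Finally, write
\[
u=\sum_{s\ge0}\frac{(\im t)^s}{s!}\sum_je^{\im jt}u_{j,s},\qquad u_{j,s}=\sum_{\bn\in W_j}(\lambda_\bn-j)^sc_\bn\psi_\bn .
\]
By Parseval's identity in $t$ and Minkowski's inequality, the left side of \eqref{L4} is at most
\[
C\sum_s\frac{T^s}{s!}\Big(\sum_j\|u_{j,s}\|_{L^4(J)}^2\Big)^{1/2}.
\]
Now \eqref{window} gives \eqref{L4}.
\end{proof}

\begin{theorem}\label{Tdich}
Consider \eqref{model} with $d=2$, $\alpha_1=\alpha_2=\alpha\in(0,1)$ and $\delta<0$. Put $\rho=|\delta|^{1-\alpha/2}$.
\begin{itemize}
\item[(1)] If $\rho$ is rational, then $\cC_\delta(E,T)<\infty$ for every $E\subseteq\Omega_\delta$ of positive measure and every $T>0$.
\item[(2)] Let $\rho$ be irrational, and assume that $\alpha\ge\frac25$ or that $\rho$ is not badly approximable. Then for every $\e>0$ there is a compact set $E\subset\Omega_\delta$ with $|\Omega_\delta\setminus E|<\e$ and $\cC_\delta(E,T)=\infty$ for all $T>0$.
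\end{itemize}
In particular, for $\frac25\le\alpha<1$, every set of positive measure is observable if and only if $\rho\in\mathbb Q$.
\end{theorem}

\begin{proof}
Since $\rho=\ell_1/\ell_2$, part (1) is a case of Theorem \ref{Tmeas}. We prove (2).

{\it Step 1. Coherent progressions.} The number $\sigma=1/(1+\rho)$ is irrational, and it is badly approximable if and only if $\rho$ is. If $\alpha\ge\frac25$, then $r\ge\cos\frac{3\pi}8>\frac13$. So Lemma \ref{prog} applies. By \eqref{mu}, there is $C_0$ such that for every large $K'$ we can find $n$ and $p$ with $n-pK'\ge K'/2$ and
\[
|\lambda_{n+pj}+\lambda_{n-pj}-2\lambda_n|\le C_0\qquad(0\le j\le K').
\]
By Proposition \ref{P1d}, the vector with entries
\[
\lambda_{n+pj}+\lambda_{n-pj}-2\lambda_n,\qquad k_{n\pm pj}-\frac{\pi(n\pm pj)}L,\qquad \zeta_{n\pm pj,e}\quad(e=1,2)
\]
lies in a bounded set independent of $K'$ and $j$.

Fix $K\in\N^*$ and $\eta>0$, and partition this set into finitely many pieces of diameter less than $\eta$. By van der Waerden's theorem, for all large $K'$ there is a $K$-term arithmetic progression of values of $j$ whose vectors lie in one piece. Write the corresponding pairs of indices as $(n'+Pj,\,n''-Pj)$, $1\le j\le K$, with $P\in\N^*$.

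{\it Step 2. Concentration.} Let $u_K$ be the solution with initial datum
\[
K^{-1/2}\sum_{j=1}^K\psi_{n'+Pj}(y_1)\,\psi_{n''-Pj}(y_2),
\]
which has norm one. Insert \eqref{wkb}, and replace the entries of the above vector by their values at $j=1$. On each product of layers, and for $0\le t\le K$, this gives
\[
|u_K(y,t)|\le CK^{-1/2}\sum_\pm\Big|\sum_{j=1}^Ke^{\im j\theta_\pm}\Big|+R(y,t),\qquad\theta_\pm=\frac{\pi P(y_1\pm y_2)}L .
\]
Here $C$ is independent of $K$. Taking $\eta$ small and then $K'$ large, we have $\|R(\cdot,t)\|_{L^2}\le1/K$.

Let $B_K$ be the set where $\theta_+$ or $\theta_-$ lies within $K^{-1/2}$ of $2\pi\Z$. The image of Lebesgue measure under $\theta_\pm$ modulo $2\pi$ has a density bounded independently of $P\ge1$. Also, $|\sum_{j=1}^Ke^{\im j\theta}|\le\pi/\dist(\theta,2\pi\Z)$. Therefore
\[
|B_K|\le CK^{-1/2},\qquad\sup_{0\le t\le K}\int_{\Omega_\delta\setminus B_K}|u_K|^2\df y\le CK^{-1/2}.
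\]
The first bound also holds in the $x$ variables, since $a$ is bounded.

{\it Step 3. The set $E$.} For large $l_0$, the union $\bigcup_{l\ge l_0}B_{4^l}$ has measure less than $\e/2$. Choose a compact set $E$ in its complement with $|\Omega_\delta\setminus E|<\e$. For every $T$, we have $\int_0^T\!\int_E|u_{4^l}|^2\to0$ as $l\to\infty$. Hence $\cC_\delta(E,T)=\infty$.
\end{proof}

\begin{remark}
A single jump has the same effect. Let $a_1=a_2$ equal a constant $a_->0$ on $(\delta,0)$ and a constant $a_+>a_-$ on $(0,1)$. Then $\ell_1=|\delta|/\sqrt{a_-}$ and $\ell_2=1/\sqrt{a_+}$, and the eigenvalue equation is
\[
\sin(kL)=r\sin(\varrho kL),\qquad r=\frac{\sqrt{a_+}-\sqrt{a_-}}{\sqrt{a_+}+\sqrt{a_-}}.
\]
So \eqref{mu} holds with $\phi_0=0$. Theorem \ref{Tdich} and its proof apply to this uniformly elliptic operator, with $\rho=\ell_1/\ell_2$ and with $a_+\ge4a_-$ in place of $\alpha\ge\frac25$.
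\end{remark}

\begin{remark}
The condition $\alpha\ge\frac25$ serves only to make the quartic term small in \eqref{quartic} when $\rho$ is badly approximable. We do not know whether it can be removed.
\end{remark}

\subsection{Dependence on the domain and on the coefficients}

For $k\in\R$, $K\in\N^*$ and distinct $t_1,t_2\in[0,\pi]$, we have
\begin{equation}\label{dir}
\Big|\sum_{j=1}^K\sin\big((k+j)t_1\big)\sin\big((k-j)t_2\big)\Big|\le\frac\pi{|t_1-t_2|}.
\end{equation}
To see this, expand the sum into four geometric series and use $\dist(t_1\pm t_2,2\pi\Z)\ge|t_1-t_2|$.

\begin{theorem}\label{Tshape}
Consider \eqref{model}. Let $E\subseteq(0,1)^d$ be nonempty and open, and let $T>0$.
\begin{itemize}
\item[(1)] There is $\delta_0>0$ such that $\sup_{0\le\delta\le\delta_0}\cC_\delta(E,T)<\infty$.
\item[(2)] Let $d=2$ and $\alpha_1=\alpha_2$, and let $E$ have positive distance from $\{x_1=x_2\}$. Then $\cC_\delta(E,T)$ is finite for each $\delta<0$, but tends to infinity as $\delta\to0^-$.
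\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{Topen} gives finiteness for each $\delta\le0$. For (1), choose $\delta_0$ and a box with closure in $E\cap\Omega_{\delta_0}$. Then apply Lemma \ref{inner} and Proposition \ref{crit} with $f_l=f\in\cD\setminus\{0\}$.

For (2), fix $K$ and take $n=n(\delta)$ from Lemma \ref{outer}. Normalize the eigenfunctions by \eqref{exact}. For $|j|\le K$, as $\delta\to0^-$,
\[
\psi_{n+j}(y)=\sin\big((k_n+\pi j/\ell_2)(\ell_2-y)\big)+o(1)\quad\text{in }L^2(0,\ell_2).
\]
By orthogonality, the datum $\sum_{j=1}^K\psi_{n+j}(y_1)\psi_{n-j}(y_2)$ has squared norm at least $cK$ for $\delta$ near $0$, with $c>0$ independent of $K$. All its energies equal $2\lambda_n+o(1)$. By \eqref{dir} with $t_i=\pi(\ell_2-y_i)/\ell_2$, the corresponding solution satisfies $\int_0^T\!\int_E|u|^2\le C_ET+o(1)$, with $C_E$ independent of $K$. Thus
\[
\liminf_{\delta\to0^-}\cC_\delta(E,T)\ge\frac{cK}{C_ET}\qquad\text{for every }K.\qedhere
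\]
\end{proof}

\begin{theorem}\label{Trough}
There are a bounded interval $I$ and a function $a\in\bigcap_{0<s<1}C^{1,s}(\overline I)$ with $\min a>0$ that have the following property. For $\Omega=I^2$ and $a_1=a_2=a$, we have $\cC(E,T)=\infty$ for every $T>0$ and every measurable $E$ at positive distance from the diagonal.
\end{theorem}

\begin{proof}
For real $b\in C^1([0,\pi])$, define $x(y)=\int_0^ye^{2b}$ and $a(x(y))=e^{4b(y)}$. Then $y$ is the Liouville variable, and the Rayleigh quotient is $\int e^{2b}|\Phi_y|^2\df y/\int e^{2b}|\Phi|^2\df y$. Hence each $\lambda_n$, and each $\psi_n\in L^2(0,\pi)$ up to sign, depends continuously on $b$ in the uniform norm.

For smooth $b$, the potential is $q=b''+b'^2$. Uniformly on bounded sets of potentials, we have \cite[Chapter 2]{PT}
\[
\lambda_n=n^2+\frac1\pi\int_0^\pi q\,(1-\cos2ny)\df y+O(1/n),\qquad\psi_n=\sqrt{2/\pi}\,\sin ny+O(1/n).
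\]
Given a smooth $b$ and $K\in\N^*$, put
\[
\widetilde b=b-\sum_{|j|\le K}\frac{j^2}{2(n+j)^2}\cos\big(2(n+j)y\big).
\]
As $n\to\infty$, $\widetilde b\to b$ in $C^{1,s}$ for every $s<1$. The new potential is $q+2\sum_{|j|\le K} j^2\cos(2(n+j)y)+O(1/n)$. Its eigenvalues therefore satisfy
\[
\lambda_{n+j}=n^2+2nj+\frac1\pi\int_0^\pi q\df y+o(1)\qquad(|j|\le K).
\]
Let $u_K$ be the solution with the unit datum $K^{-1/2}\sum_{j=1}^K\psi_{n+j}(y_1)\psi_{n-j}(y_2)$. Its energies agree up to $o(1)$. For large $n$, \eqref{dir} gives
\begin{equation}\label{conc}
\sup_{0\le t\le K}\big\|(y_1-y_2)u_K(\cdot,t)\big\|_{L^2((0,\pi)^2)}<7K^{-1/2}.
\end{equation}
For fixed $n$ and $K$, this inequality persists under small uniform perturbations of $\widetilde b$.

Start from $b=0$ and perform this step for $K=2,3,\dots$. Make the $K$-th increment smaller than $2^{-K}$ in $C^{1,1-1/K}$. Also make the increments decrease fast enough that each inequality \eqref{conc} persists in the limit. The limit $b$, and hence $a$, is $C^{1,s}$ for every $s<1$. The solutions $u_K$ show that $\cC(E,T)=\infty$.
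\end{proof}

\section{Appendix}\label{S5}

\begin{proof}[Proof of Proposition \ref{P1d}]
Let $\Phi$ be a real solution of $-(a\Phi')'=k^2\Phi$ with $k$ large, and put $\psi=a^{1/4}\Phi$.

{\it Step 1. One end of a layer.} Let $\gamma$ be the exponent at this end, and put $\nu=(1-\gamma)/(2-\gamma)\in(0,\frac12]$. In this step, $x$ and $y$ are the distances to the end in the two variables. We have $a=x^\gamma b(x)$ with $b$ positive and $C^2$ near $0$, so
\[
y=\frac{2x^{1-\gamma/2}}{(2-\gamma)\sqrt{b(0)}}\,(1+O(x)),\qquad x\asymp y^{2-2\nu}.
\]
By \eqref{liou}, $\widetilde q=q-(\nu^2-\frac14)y^{-2}$ is $O(x^{\gamma-1})$ if $\gamma>0$, and bounded if $\gamma=0$. In both cases it is integrable in $y$ on the half of the layer next to this end.

Write $\psi=c_+\cJ_\nu(ky)+c_-\cJ_{-\nu}(ky)$ by variation of constants. The functions $\cJ_{\pm\nu}$ are bounded, and their Wronskian is a nonzero constant. So $c=(c_+,c_-)$ satisfies $|c'|\le Ck^{-1}|\widetilde q|\,|c|$. Hence $c$ has a limit $c^0$ at the end, and $c=c^0+O(|c^0|/k)$ on the half layer. The asymptotics of Bessel functions give
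\begin{equation}\label{half}
\psi=\Image(\zeta e^{\im ky})+O\Big(\frac{|\zeta|}{1+ky}\Big),\qquad\zeta=c^0_+e^{\im(\frac\pi4-\frac{\pi\nu}2)}+c^0_-e^{\im(\frac\pi4+\frac{\pi\nu}2)} .
\end{equation}
At the midpoint of the layer they also give $k^{-1}\psi'+\im\psi=\zeta e^{\im ky}+O(|\zeta|/k)$. The map $c^0\mapsto\zeta$ is a real-linear isomorphism.

With $f=a^{1/4}$, we have $\Phi=\psi/f$ and $a\Phi_x=f\psi_y-f_y\psi$. Near the end, $f$ is asymptotic to a positive multiple of $y^{1/2-\nu}$, and $yf_y/f=\frac12-\nu+O(x)$. Also, $\cJ_{\pm\nu}(z)$ is $z^{1/2\pm\nu}$ times an even entire function that is positive at $0$. Letting $y\to0$, we obtain
\begin{equation}\label{traces}
\Phi=C'k^{\frac12-\nu}c_-^0,\qquad a\Phi_x=C''k^{\frac12+\nu}\big(c^0_++O(|c_-^0|/k)\big)
\end{equation}
at the end, with $C',C''>0$ independent of $k$. The error comes from a term $O(xy^{-2\nu})=O(y^{2-4\nu})$, and is present only if $\nu=\frac12$.

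{\it Step 2. Transfer.} Let $\zeta_e$ and $\widetilde\zeta_e$ be the amplitudes in \eqref{half} at the left and right ends of the layer $e$. Put $\zeta_e'=-\overline{\widetilde\zeta_e}$. Matching at the midpoint gives
\[
\zeta'_e=e^{\im k\ell_e}\zeta_e+O(|\zeta_e|/k).
\]
At an interior node, $\Phi$ and $a\Phi'$ are continuous, and $\nu$ is the same on both sides. By \eqref{traces}, crossing the node changes $c^0$ into $(-C_1c^0_+,C_2c^0_-)+O(|c^0|/k)$, with fixed $C_1,C_2>0$. Both this linear map and $\zeta\mapsto-\overline\zeta$ reverse orientation. Hence
\[
\zeta_{e+1}=T_e\zeta_e'+O(|\zeta'_e|/k),
\]
where $T_e$ is a fixed real-linear automorphism of $\mathbb C$ that preserves orientation. Let $h_e(\theta)$ be a continuous argument of $T_ee^{\im\theta}$. It is analytic, with $h_e'>0$ and $h_e(\theta+\pi)=h_e(\theta)+\pi$.

{\it Step 3. The eigenvalues.} Let $\theta_0$ and $\theta_M$ be the values of $\frac\pi4-\frac{\pi\nu}2$ at $s_0$ and $s_M$. Define
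\[
\Theta_1=\theta_0+z_1,\qquad\Theta_{e+1}=h_e(\Theta_e)+z_{e+1},\qquad\Theta=\Theta_M+\theta_M .
\]
This function has the required analyticity, monotonicity and periodicity.

Take the solution that vanishes at $s_0$, normalized by $c^0=(1,0)$ there. Then $\zeta_1=e^{\im\theta_0}$, and $|\zeta_e|\asymp1$ for all $e$. By \eqref{traces}, $\Phi(s_M)$ is a continuous nonvanishing function of $k$ times
\[
\Image(e^{\im\theta_M}\zeta_M')=|\zeta'_M|\sin\Theta(k\ell)+O(1/k).
\]
The derivative of $k\mapsto\Theta(k\ell)$ lies between positive constants. So each large $k_n$ is within $O(1/k_n)$ of a root of $\sin\Theta(k\ell)$. Conversely, $\Phi(s_M)$ is continuous in $k$, and a change of sign shows that each large root has some $k_n$ that close to it.

It has only one. Otherwise, by Step 2 and \eqref{half}, two eigenfunctions with norms comparable to one would differ by $o(1)$ in $L^2$, which contradicts their orthogonality. After adding a multiple of $\pi$ to $\Theta$, we obtain \eqref{kappa}. Normalizing in \eqref{half} gives \eqref{wkb}. The finitely many remaining $n$ are covered by enlarging the constants.
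\end{proof}

\end{document}
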